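# Nonstationary Latent Treatment Regimes: The Computational Price of Modeling Only Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner can ignore a drifting, partly hidden baseline and model the treatment effect alone. We determine what this idea costs when each episode contains $H$ consecutive decisions. Transitions, outcomes and latent variables may change arbitrarily between episodes. We assume only that the effect of an action, followed by optimal play, is given by a fixed unknown table indexed by stage, visible state and action.

We give an algorithm that takes polynomial time per episode and has dynamic regret $\exp(O(\sqrt H\log H))\sqrt T$ over $T$ episodes, when the table size and $\log T$ are polynomial in $H$. The exponent is optimal up to the logarithm. Under the randomized Exponential Time Hypothesis, reaching average regret $1/3$ takes time $\exp(\Omega(\sqrt H))$, even with two actions, $H^2$ visible states and known stationary transitions. This barrier is purely computational, since polynomially many episodes suffice in the stationary case.

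The algorithm also allows effects to vary by a known factor $\kappa$. For $32\le\kappa\le e^H$, we prove unconditionally that $\exp(\Omega(\sqrt{H\log\kappa}))$ episodes are necessary.

## 1 Introduction

To choose between treatments, it is enough to know how they differ. The paper *Nonstationary Latent Bandits* (henceforth NLB) builds on this fact. It lets rewards drift and depend on unobserved variables, and bases its decisions on a model of the treatment effect. It ends by suggesting an extension to Markov decision processes and dynamic treatment regimes. There an episode consists of several decisions, and each one changes the conditions for the next. Two examples show the intended setting.

**Example 1: Staged medical care.** A patient receives a sequence of treatments, and an outcome is recorded at the end. Prognosis depends on unmeasured traits and on a case mix that shifts over the years. The benefit of switching drugs at a given visit, given the recorded symptoms, may be much more stable.

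**Example 2: Recommendation sessions.** A platform makes several suggestions during a session. Engagement and browsing depend on the user's mood and on the day's events, while the gain from one type of suggestion over another may stay the same.

We study the simplest such model, in which the effects form a lookup table. It presents two difficulties that bandits do not.

**Challenge 1 Masked Effects** An action's effect is defined under optimal later play. A learner may see no benefit from the right action, because that action leads to states where the learner makes larger mistakes. Estimating effects backward in time passes all later errors to the current stage, so the error bounds grow geometrically with $H$.

**Challenge 2 No Value Function to Store** Dynamic programming avoids this growth by storing one value per state. Here a visible state has no fixed value. Its value depends on the latent variables and on the episode.

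**Contributions** We determine the computational cost of these difficulties up to a logarithm in the exponent.

First, we give an algorithm that takes polynomial time per episode and has dynamic regret $\exp(O(\sqrt H\log H))\sqrt T$, for table size and $\log T$ polynomial in $H$ (Theorem 1). Subject to the effect table, an adaptive adversary may choose a new environment for every episode. No variation budget, rank condition or coverage condition is needed.

Second, we prove that the square root cannot be improved. Under the randomized Exponential Time Hypothesis, average regret $1/3$ requires time $\exp(\Omega(\sqrt H))$ in stationary environments with two actions and $H^2$ visible states (Theorem 2). Polynomial time is impossible unless $\mathrm{NP}=\mathrm{RP}$. A standard argument shows that stationary environments need only polynomially many episodes (Proposition 1). A lookup table of treatment effects therefore already separates statistical from computational efficiency.

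Finally, the algorithm allows time and latent variables to rescale each effect by up to a known factor $\kappa$. For $32\le\kappa\le e^H$ the barrier is statistical: $\exp(\Omega(\sqrt{H\log\kappa}))$ episodes are necessary, even with one visible state and two actions (Theorem 3). In that class, when $\kappa\ge H$, our algorithm matches this bound up to a constant in the exponent.

## 2 Related Work

**Treatment effects in sequential decisions** Bandits with an unmodeled baseline are studied by Greenewald et al. (2017), Krishnamurthy et al. (2018) and NLB. For several stages, modeling only the effects under optimal continuation goes back to Murphy (2003) and Robins (2004). The approach is known as A-learning (Schulte et al., 2014). That literature mainly concerns estimation from collected data. We consider online learning, and the growth of its cost with the number of stages.

**Nonstationary environments** Dynamic regret bounds usually charge for changes in rewards and transitions (Wei & Luo, 2021). Unrestricted transitions force an exponential dependence on $H$ (Tian et al., 2021). See Schlisselberg et al. (2026) and Wang et al. (2026) for recent work on adversarial transitions. We know of no earlier computationally efficient guarantee for our model that is subexponential in $H$.

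Inside a block of stages, our algorithm uses known tools: exponential weights on a tree (Takimoto & Warmuth, 2003) and implicit exploration (Neu, 2015; Kozuno et al., 2021). Its bonuses grow from later stages to earlier ones, as in Luo et al. (2021). The new step is to derive valid bonuses from the regret guarantee of the later blocks.

**State aggregation and computational hardness** If the optimal *action values* are a table over visible states, Q-learning has polynomial regret and running time in a stationary environment (Dong et al., 2019). Theorem 2 shows that this fails when only their *differences* form a table.

The closest lower bounds are those of Kane et al. (2022; 2023), for deterministic systems with linear optimal values. We borrow their idea of making the learner repair violated clauses while the available reward shrinks. The exponent $\sqrt H$, with a matching upper bound up to logarithms, also appears in their second paper. Their instances are outside our model, because an action's effect there depends on the distance from the whole current assignment to the hidden solution. Our reduction keeps every effect in a table of polynomial size and needs no gap version of satisfiability.

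## 3 Framework

An episode has stages $h=1,\dots,H$. Each stage has $S$ visible states and $A\ge2$ actions. An *environment* consists of:

- finite latent spaces of any size, with an initial law for $U_1$;
- transition laws for $U_{h+1}$ given $(U_h,a_h)$;
- maps $s_h(\cdot)$ from latent states to visible states;
- a law for the outcome $Y\in[0,1]$ given $U_{H+1}$.

The learner sees the visible states and the outcome. The latent state may contain the entire past, so the visible process need not be Markov.

Let $V_{H+1}(u)=\mathbb E(Y\mid u)$, and define

$$Q_h(u,a)=\mathbb E\{V_{h+1}(U_{h+1})\mid u,a\},\qquad V_h(u)=\max_aQ_h(u,a),$$

$$\gamma_h(u,a)=V_h(u)-Q_h(u,a).$$

We call $\gamma_h(u,a)\in[0,1]$ the *gap*. With two actions, the gaps are the positive and negative parts of the treatment effect $Q_h(u,1)-Q_h(u,0)$.

Before episode $t=1,\dots,T$, nature selects an environment, possibly using everything that happened in earlier episodes. A subscript $t$ refers to that environment. We call the problem *stationary* if the environment never changes. The dynamic regret is

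$$\mathcal R_T=\mathbb E\sum_{t=1}^T\{V_{t,1}(U_{t,1})-Y_t\}.$$

Its benchmark knows each environment and observes the latent state. All logarithms are natural.

## 4 Block Causal Bandits

### 4.1 Causal Effect Identification across Stages

**A 1.** (Sequential Randomization) Each action depends only on the learner's past, the current visible state and fresh randomness.

**A 2.** (Stable Effects) There are a known $\kappa\ge1$ and a fixed unknown table $g_h(s,a)\ge0$, with $\min_ag_h(s,a)=0$, such that for all $t,h,u,a$,

$$g_h(s_{t,h}(u),a)\le\gamma_{t,h}(u,a)\le\kappa\,g_h(s_{t,h}(u),a).$$

A1 holds for any online algorithm. With $\kappa=1$, A2 says that treatment effects depend only on the stage and the visible state. It extends NLB's time-invariant effect model to several stages.

The first part of the following lemma is the decomposition of Murphy (2003).

**Lemma 1.** *Fix an environment.*

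*(a) Under A1, for every stage $h_0$,*

$$\mathbb E\Big\{Y+\sum_{h\ge h_0}\gamma_h(U_h,a_h)\Big\}=\mathbb E\,V_{h_0}(U_{h_0}).$$

*(b) Suppose functions $w_h$ satisfy $w_{H+1}(u)=\mathbb E(Y\mid u)$. Suppose also that $w_h(u)-\mathbb E\{w_{h+1}(U_{h+1})\mid u,a\}$ has minimum zero over $a$, for every $h,u$. Then $w_h=V_h$, and this difference equals $\gamma_h(u,a)$.*

*Proof.* The sum in (a) telescopes in expectation. Part (b) is backward induction. ∎

### 4.2 The Algorithm

Cut the stages into $B=\lceil H/\ell\rceil$ consecutive blocks of length at most $\ell$. A *node* $\nu$ is a sequence of visible states and actions within one block, starting at its first stage and ending with a state. A *path* is a node at the block's last stage followed by an action. Each block has at most $M=(SA)^\ell$ nodes and at most $M$ paths.

Each path $p$ has a weight $\omega(p)$. Writing $(\nu,a,s)$ for a child node, define

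$$W(\nu,a)=\begin{cases}\omega(\nu,a)&\text{at the block's last stage},\\ \prod_sW(\nu,a,s)&\text{otherwise},\end{cases}\qquad W(\nu)=\frac1A\sum_aW(\nu,a).$$

The parameters are

$$\Lambda=\log(3AHT),\qquad D=3\kappa SAH\Lambda,\qquad \eta=T^{-1/2},\qquad C_b=8HM\Lambda\sqrt T\,D^{B-b}.$$

Let $n_t(h,s,a)$ count the episodes before $t$ in which $(s_h,a_h)=(s,a)$.

---

**Algorithm 1** Block Causal Bandits (BCB)

**Input:** $S,A,H,T,\kappa$ and block length $\ell$. All path weights start at $1$.

**for** episode $t=1,\dots,T$ **do**

- **Step 1:** At each stage, let $\nu$ be the current node of the current block. Play $a$ with probability $W(\nu,a)/\{A\,W(\nu)\}$.
- **Step 2:** Observe $Y_t$. For each block $b$, record its path $p_{t,b}$ and the product $\mu_{t,b}$ of the action probabilities along that path.
- **Step 3:** For each block, compute the bonus and loss, reading $1/0$ as $\infty$:
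$$\beta_{t,b}=\sum_{h\text{ after block }b}\min\Big\{1,\frac{\kappa C_{b+1}}{n_t(h,s_h,a_h)}\Big\},\qquad \lambda_{t,b}=1-\frac{Y_t+\beta_{t,b}}H.$$
- **Step 4:** Multiply $\omega(p_{t,b})$ by $\exp\{-\eta\lambda_{t,b}/(\mu_{t,b}+\eta)\}$. Recompute $W$ along that path and update the counts.

**end for**

---

*Remark 1.* Unvisited nodes have $W=1$ and need not be stored. An episode therefore takes $O(H(S+A))$ real operations, whatever the block length. Appendix A treats finite precision.

## 5 Regret Analysis

**Theorem 1** (Regret Bound for BCB). *Under A1 and A2, Algorithm 1 with $\ell=\min\{H,\lceil\sqrt{H\log D/\log(SA)}\,\rceil\}$ satisfies*

$$\mathcal R_T\le16\,SAH\Lambda\,\exp\Big\{2\sqrt{H\log(SA)\log D}\Big\}\sqrt T.$$

*If $S,A,\kappa$ and $\log T$ are polynomial in $H$, this is $\exp(O(\sqrt H\log H))\sqrt T$.*

The proof is in Appendix A. Suppose the blocks after $b$ accumulate total gap at most $C_{b+1}$. A table entry that they have used $n$ times is then at most $C_{b+1}/n$. This bound holds for every latent state and every episode, up to the factor $\kappa$. The bonus thus compensates block $b$ for all later mistakes.

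Paying these bonuses multiplies the regret by $D$ once per block. Learning inside a block costs $(SA)^\ell$. Balancing $D^{H/\ell}$ against $(SA)^\ell$ gives the square root.

For the lower bound, we use the *randomized Exponential Time Hypothesis* (rETH; Dell et al., 2014). It states that, for some $c_0>0$, no randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{c_0n})$ with error probability at most $1/3$.

Let $\mathcal E_H$ be the class of stationary environments with $A=2$ and $S=H^2$ that satisfy A2 with $\kappa=1$. A randomized learner *succeeds in time* $\tau(H)$ if the following holds for all large $H$. It computes a number $T=T(H)$, plays $T$ episodes in at most $\tau(H)$ steps in total, and has $\mathcal R_T\le T/3$ throughout $\mathcal E_H$.

**Theorem 2** (Computational Lower Bound). *Under rETH, there is $c>0$ such that no learner succeeds in time $2^{c\sqrt H}$. Unless $\mathrm{NP}=\mathrm{RP}$, no learner succeeds in polynomial time. The hard instances remain hard when their transition laws are given to the learner.*

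The proof is in Appendix B. The environment asks for a truth assignment, and then for a true literal in a clause that this assignment violates. The two answers contradict each other on one variable, so exactly one of them is wrong there. Repeating this drains most of the attainable reward without revealing which answers were wrong.

The remaining reward is quadratic in the hidden solution. Simply iterating would raise its degree and enlarge the table. One additional decision makes it linear again, whichever action the learner takes. The attainable reward then halves every $O(n)$ stages, and $O(n^2)$ stages make it exponentially small.

**Corollary 1.** *Some learner succeeds in time $\exp(O(\sqrt H\log H))$, and under rETH none succeeds in time $\exp(o(\sqrt H))$. Under rETH, for fixed $\varepsilon>0$, no learner running in time $\mathrm{poly}(H,T)$ has regret $2^{o(\sqrt H)}T^{1-\varepsilon}$ throughout $\mathcal E_H$.*

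*Proof.* For the first claim, apply Theorem 1 with $T=\lceil\exp(C\sqrt H\log H)\rceil$ and $C$ large. The second follows from Theorem 2. For the third, suppose the running time is at most $(HT)^k$. The choice $T=\lceil2^{c\sqrt H/(2k)}\rceil$ contradicts Theorem 2. ∎

The amount of data is not the obstacle. The next statement is an application of the elimination method of Jiang et al. (2017) and Du et al. (2021). Appendix C proves it for completeness.

**Proposition 1.** *Consider a stationary environment satisfying A2 with $\kappa=1$, and let $0<\varepsilon<1$. A computationally unbounded learner finds a $2\varepsilon$-optimal policy with probability at least $1-\varepsilon$ from $\mathrm{poly}(S,A,H,1/\varepsilon)$ episodes.*

*Remark 2.* The conclusion that polynomial time implies $\mathrm{NP}=\mathrm{RP}$ also holds for $S=A=2$. Replace each stage by one substage per visible state. Each substage shows a bit indicating whether its state is the current one, and only that substage's action is used. This preserves A2 and enlarges $H$ polynomially.

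## 6 Extensions

When $\kappa>1$, effect sizes may vary with time and with the latent state. Theorem 1 already covers this case. For large enough $\kappa$, a barrier of the same form holds without any complexity assumption.

**Theorem 3** (Lower Bound for Varying Effects). *Let $H$ exceed an absolute constant, let $32\le\kappa\le e^H$, and let $T\le\exp(\sqrt{H\log\kappa}/20)$. For every learner there is a stationary environment with $S=1$ and $A=2$, satisfying A2, in which $\mathcal R_T\ge T/2$.*

The proof is in Appendix D. For $S=1$ and $A=2$, Theorem 1 reaches average regret $1/3$ within $\exp\{O(\sqrt{H\log(\kappa H)})\}$ episodes. For $H\le\kappa\le e^H$, the number of episodes needed in this class is therefore $\exp\{\Theta(\sqrt{H\log\kappa})\}$. At $\kappa=e^H$, this is the familiar exponential cost of a combination lock.

*Remark 3.* Suppose $N$ agents act in parallel, as in NLB. If each has its own table, one copy of BCB per agent gives $N$ times the bound of Theorem 1. Theorems 2 and 3 apply even if all agents share one environment and pool their data, with $NT$ in place of $T$. This is because a parallel learner is a special case of a sequential one.

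## 7 Discussion and Open Questions

A stable table of treatment effects permits learning through otherwise arbitrary nonstationarity and latent dynamics. For tables of polynomial size, and under rETH, its worst-case computational cost is exponential in $\sqrt H$, up to a logarithm in the exponent.

Three questions remain. The first is whether that logarithm can be removed. The second is whether polynomial time is possible when the visible process is Markov within each episode, since our hard instances remember about $\sqrt H$ earlier decisions. The third is how to track effects that change sign, which A2 excludes.

**Broader Impact Statement** This work is theoretical. Its lower bounds concern worst-case instances with many stages. They are not evidence against A-learning in studies with a few treatment decisions.

## References

- *Nonstationary Latent Bandits.* Manuscript.
- Dell, Husfeldt, Marx, Taslaman and Wahlén (2014). Exponential time complexity of the permanent and the Tutte polynomial. *ACM Transactions on Algorithms*.
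- Dong, Van Roy and Zhou (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.
- Du, Kakade, Lee, Lovett, Mahajan, Sun and Wang (2021). Bilinear classes. *ICML*.
- Greenewald, Tewari, Murphy and Klasnja (2017). Action centered contextual bandits. *NeurIPS*.
- Jiang, Krishnamurthy, Agarwal, Langford and Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Kane, Liu, Lovett and Mahajan (2022). Computational-statistical gaps in reinforcement learning. arXiv:2202.05444.
- Kane, Liu, Lovett, Mahajan, Szepesvári and Weisz (2023). Exponential hardness of reinforcement learning with linear function approximation. *COLT*.
- Kozuno, Ménard, Munos and Valko (2021). Learning in two-player zero-sum partially observable Markov games with perfect recall. *NeurIPS*.
- Krishnamurthy, Wu and Syrgkanis (2018). Semiparametric contextual bandits. *ICML*.
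- Luo, Wei and Lee (2021). Policy optimization in adversarial MDPs: improved exploration via dilated bonuses. *NeurIPS*.
- Murphy (2003). Optimal dynamic treatment regimes. *JRSS B*.
- Neu (2015). Explore no more. *NeurIPS*.
- Robins (2004). Optimal structural nested models for optimal sequential decisions. *Second Seattle Symposium in Biostatistics*.
- Schlisselberg, Lancewicki and Mansour (2026). Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474.
- Schulte, Tsiatis, Laber and Davidian (2014). Q- and A-learning methods for estimating optimal dynamic treatment regimes. *Statistical Science*.
- Takimoto and Warmuth (2003). Path kernels and multiplicative updates. *JMLR*.
- Tian, Wang, Yu and Sra (2021). Online learning in unknown Markov games. *ICML*.
- Wang, Ji, Shi and Zou (2026). Minimax optimal adversarial reinforcement learning. arXiv:2611.38536.
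- Wei and Luo (2021). Non-stationary reinforcement learning without prior knowledge. *COLT*.

## A Proof of Theorem 1

In Steps 1 and 2 we fix a block $b$ and drop it from most subscripts.

**Step 1: The block runs exponential weights.** Let $\Pi$ be the set of maps from the block's nodes to actions, so that $\log|\Pi|\le M\log A$. Write $\pi\sim p$ if $\pi$ prescribes all the actions on the path $p$. With the weights at the start of episode $t$, set

$$q_t(\pi)\propto\prod_{p:\,\pi\sim p}\omega_t(p).$$

Let $F_\nu(\pi)$ be the product of the weights of paths that extend $\nu$ and agree with $\pi$ from $\nu$ onward. For uniform $\pi$, choices in disjoint subtrees are independent. Backward induction then gives $\mathbb EF_\nu=W(\nu)$ and $\mathbb E\{F_\nu\mid\pi(\nu)=a\}=W(\nu,a)$.

Condition on $\pi$ agreeing with the actions listed in $\nu$. Its weight is then $F_\nu(\pi)$ times a factor that does not involve the subtree of $\nu$. So, under $q_t$, the conditional probability of $\pi(\nu)=a$ is $W(\nu,a)/\{AW(\nu)\}$. Multiplying along a path shows that the algorithm's product of action probabilities is $\mu_t(p)=q_t(\pi\sim p)$.

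Hence $q_t$ follows exponential weights with rate $\eta$ and losses

$$\hat\lambda_t(\pi)=\frac{\lambda_t\mathbf I\{\pi\sim p_t\}}{\mu_t(p_t)+\eta}.$$

Here $\lambda_t\in[0,1]$, because a bonus has at most $H-1$ terms.

Let $\pi^*\in\Pi$ always choose an action with $g_h(s,a)=0$. The standard inequality for nonnegative losses is

$$\sum_t\langle q_t,\hat\lambda_t\rangle\le\sum_t\hat\lambda_t(\pi^*)+\frac{M\log A}\eta+\frac\eta2\sum_t\langle q_t,\hat\lambda_t^2\rangle.$$

Put $r_t=\eta/\{\mu_t(p_t)+\eta\}\in[0,1]$. Then $\langle q_t,\hat\lambda_t\rangle\ge\lambda_t-r_t$ and $\eta\langle q_t,\hat\lambda_t^2\rangle\le r_t$. Therefore

$$\sum_t\lambda_t\le\sum_t\hat\lambda_t(\pi^*)+\frac{M\log A}\eta+\frac32\sum_tr_t.\tag{1}$$

**Step 2: Three concentration bounds.** Let $\mathbb E_t$ condition on the earlier episodes and on environment $t$. Let $\mathbb E_t^*$ be the corresponding expectation when block $b$ follows $\pi^*$ and all other blocks keep their current rules. Each of (2), (3) and (4) below fails with probability at most $e^{-\Lambda}$.

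The conditional probability of a path $p$ is at most $\mu_t(p)$. Thus $\mathbb E_tr_t\le\eta M$ and $\mathbb E_te^{r_t}\le e^{2\eta M}$. Markov's inequality gives

$$\sum_tr_t\le2\eta MT+\Lambda.\tag{2}$$

Next, $\log(1+x)\ge x/(1+x)$ and $\lambda_t\le1$ imply

$$e^{\eta\hat\lambda_t(\pi^*)}\le1+\eta\lambda_t\frac{\mathbf I\{\pi^*\sim p_t\}}{\mu_t(p_t)}.$$

The last fraction is the likelihood ratio between the two episode laws. So the right side has $\mathbb E_t$-mean $1+\eta\mathbb E_t^*\lambda_t\le\exp(\eta\mathbb E_t^*\lambda_t)$. Markov's inequality for the resulting supermartingale gives

$$\sum_t\hat\lambda_t(\pi^*)\le\sum_t\mathbb E_t^*\lambda_t+\Lambda/\eta.\tag{3}$$

Finally, let $h_0$ be the first stage of block $b$, and define

$$G_{t,b}=\sum_{h\ge h_0}\gamma_{t,h}(U_{t,h},a_{t,h}),\qquad v_t=\mathbb E_tV_{t,h_0}(U_{t,h_0}).$$

The two episode laws agree before the action at stage $h_0$. By Lemma 1(a), $Y_t+G_{t,b}$ has mean $v_t$ under both. It lies in $[0,H+1]$, so the Azuma–Hoeffding inequality gives

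$$\sum_t(Y_t+G_{t,b}-v_t)\le(H+1)\sqrt{T\Lambda/2}\le1.5\,HM\Lambda\sqrt T.\tag{4}$$

With probability at least $1-3Be^{-\Lambda}\ge1-1/T$, these bounds hold for all blocks. We work on that event. Combining (1)–(3), and using $\Lambda\ge\max\{1,\log A\}$, we obtain

$$\sum_t\mathbb E_t^*(Y_t+\beta_{t,b})\le\sum_t(Y_t+\beta_{t,b})+6.5\,HM\Lambda\sqrt T.\tag{5}$$

**Step 3: Backward induction over blocks.** We show that $\sum_tG_{t,b}\le C_b$ for $b=B,\dots,1$.

Suppose $b<B$ and the claim holds for $b+1$. Consider a stage $h$ after block $b$. By A2, each visit to $(h,s,a)$ contributes at least $g_h(s,a)$ to $\sum_tG_{t,b+1}$. Hence $n_t(h,s,a)\,g_h(s,a)\le C_{b+1}$ for every $t$. By A2 again, every latent state $u$ with visible state $s$ satisfies

$$\gamma_{t,h}(u,a)\le\min\Big\{1,\frac{\kappa C_{b+1}}{n_t(h,s,a)}\Big\}.$$

This inequality compares two functions that are fixed once the past and environment $t$ are given. It can therefore be used inside $\mathbb E_t^*$. Since $\pi^*$ has zero gap within block $b$,

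$$\mathbb E_t^*(Y_t+\beta_{t,b})\ge\mathbb E_t^*(Y_t+G_{t,b})=v_t.$$

The same conclusion holds for $b=B$, where there are no later stages. With (4) and (5), it gives

$$\sum_tG_{t,b}\le\sum_t\beta_{t,b}+8HM\Lambda\sqrt T=\sum_t\beta_{t,b}+C_B.$$

For $b=B$ the bonus is zero, and the claim follows. For $b<B$, sum the bonuses separately for each table entry:

$$\sum_t\beta_{t,b}\le SAH\{1+\kappa C_{b+1}(1+\log T)\}\le2\kappa SAH\Lambda\,C_{b+1}=\tfrac23C_b.$$

Since $C_B\le C_b/3$, the induction is complete.

**Step 4: The regret.** By Lemma 1(a), $\mathcal R_T=\mathbb E\sum_tG_{t,1}$. The failure event contributes at most $H$. Thus

$$\mathcal R_T\le C_1+H\le16H\Lambda(SA)^\ell D^{B-1}\sqrt T.$$

Let $\Psi=\sqrt{H\log(SA)\log D}$. The choice of $\ell$ gives $(SA)^\ell\le SA\,e^\Psi$. If $\ell=H$, then $B=1$. Otherwise $D^{B-1}\le D^{H/\ell}\le e^\Psi$. ∎

**Finite precision.** Round each loss estimate to a nonnegative multiple of $1/T$, with error at most $1/T$, and store the cumulative estimates exactly. This adds at most $4$ to (1), which the constant in (5) absorbs.

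Each $\log W$ is computed from the stored values by sums and log-mean-exp operations. An error $\epsilon$ per operation therefore causes total error at most $\epsilon$ times the number of operations in the stored tree. Logarithmically many bits give the action probabilities to any fixed inverse polynomial accuracy in $SAHT$. This suffices both for the rounding and to make sampling errors cost at most $1$ in regret. The algorithm thus takes polynomial time per episode in the bit model.

## B Proof of Theorem 2

Let $\varphi$ be a satisfiable 3-CNF formula with $n$ variables and $m\le8n^3$ distinct clauses. Fix any satisfying assignment $z\in\{\pm1\}^n$. The *value* of a literal is $+1$ if it is true under $z$, and $-1$ otherwise.

We build an environment whose latent state is its full history. Each history has a *balance* $w\in[0,1]$, and each action has a nonnegative *charge*. An action lowers the expected balance by exactly its charge, and some action always has charge zero. The outcome is Bernoulli with mean equal to the final balance. By Lemma 1(b), the balance is the optimal value and the charges are the gaps. Neither is shown to the learner.

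**Construction.** An episode has cycles $j=0,\dots,n-1$, each with $10n+1$ stages. Thus $H=10n^2+n$. Cycle $j$ starts with a literal $L$ of value $\sigma$, and with balance

$$w=c_j(2+\sigma),\qquad c_j=2^{-j}/3.\tag{6}$$

Initially, $L$ is the first variable or its negation, with equal probability. The optimal expected outcome is therefore $2/3$. Within the cycle, put

$$\alpha=\frac{c_j(1+\sigma)}{4n},$$

so that the starting balance is $c_j+4n\alpha$.

*Phase 1: An assignment ($n$ stages).* For $k=1,\dots,n$, the visible state is $(L,k)$. The learner answers $x_k\in\{\pm1\}$ and is charged $\alpha\mathbf I\{x_k\ne z_k\}$. The total charge is $\alpha\,d(x,z)$, where $d$ is Hamming distance.

*Phase 2: Repairs ($3n$ rounds of three stages).* If $x$ satisfies $\varphi$ at the start of a round, the episode is *solved*. All remaining stages then show an idle state with zero charges, and the balance is frozen.

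Otherwise take the first clause violated by $x$. Let its literals be $K_1,K_2,K_3$, and let $f_i\in\{0,1\}$ indicate that $K_i$ is false under $z$. Note that $f_1f_2f_3=0$. The round proceeds as follows.

1. The state shows $L$, the clause and the tag 1. One action selects $K_1$ at charge $\alpha f_1$. The other defers at charge $\alpha f_2f_3$.
2. If $K_1$ was selected, this stage is idle. Otherwise the state shows $L$, the clause and the tag 2. The two actions select $K_2$ or $K_3$, at charges $\alpha f_2(1-f_3)$ and $\alpha f_3(1-f_2)$.
3. Let $k$ be the variable of the selected literal. The state is $(L,k)$, and the learner's answer $x_k'$ replaces $x_k$, at charge $\alpha\mathbf I\{x_k'\ne z_k\}$.

Each of these stages has an action with zero charge. Selecting $K_i$ costs $\alpha f_i$ over the first two stages. Since $K_i$ is false under $x$, we have $f_i=\mathbf I\{x_k=z_k\}$. The whole round therefore costs

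$$\alpha\{1+d(x',z)-d(x,z)\}.$$

These terms telescope. If the episode is still unsolved, the two phases have cost $\alpha\{3n+d(x,z)\}\le4n\alpha$, where $x$ is the final assignment. The balance is now

$$c_j+\alpha\{n-d(x,z)\}.$$

As part of the last transition of Phase 2, draw $k$ uniformly from $\{1,\dots,n\}$. Let $L'$ be the literal on variable $k$ that is true under $x$. Its value is $\sigma'=x_kz_k$, and $\mathbb E(1+\sigma')/2=\{n-d(x,z)\}/n$. Define the new balance to be

$$w=c_j+\frac{c_j}8(1+\sigma)(1+\sigma').\tag{7}$$

This draw preserves the expected balance.

*Phase 3: Removing the product (one stage).* The visible state is $(L,L')$. Action $a\in\{\pm1\}$ has charge

$$\frac{c_j}8(1+a\sigma)(1+a\sigma').$$

The charge is nonnegative and vanishes at $a=-\sigma$. For both actions, its $\sigma\sigma'$ term equals that of (7). Subtracting it leaves

$$c_j+\frac{c_j}8(1-a)(\sigma+\sigma').\tag{8}$$

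If $a=1$, draw the next literal uniformly from $L$ and $\neg L$. If $a=-1$, draw it uniformly from $L$ and $L'$. Let $\sigma''$ be its value. In both cases, the mean of $c_{j+1}(2+\sigma'')$ equals (8). This restores (6) for the next cycle.

**Properties.** The construction has four properties that we need.

1. All balances lie in $[0,1]$. An unsolved episode ends with balance at most $3c_n=2^{-n}$.
2. For fixed $z$, each charge depends only on the stage, the visible state and the action. So A2 holds with $\kappa=1$.
3. There are at most $2n(3n+2m)+1\le H^2$ visible states. After adding unused states, the environment belongs to $\mathcal E_H$.
4. The visible transitions can be sampled in polynomial time from $\varphi$ alone. Only the outcome depends on $z$.

**Reduction.** Suppose a learner succeeds in time $\tau(H)\le2^n/6$. Then $T\le2^n/6$. Given $\varphi$, run the learner on the transitions above and report outcome zero after each episode. If an episode becomes solved, stop and output its assignment. The learner may be given $\varphi$, and hence the transition law.

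Consider the true interaction for a satisfiable $\varphi$. Let $E_1$ be the event that some episode is solved. Let $E_2$ be the event that some unsolved episode has outcome one. By property 1, $\Pr(E_2)\le T2^{-n}\le1/6$.

The learner's expected total outcome is at least $2T/3-T/3=T/3$. The total outcome is zero outside $E_1\cup E_2$ and never exceeds $T$. Hence $\Pr(E_1\cup E_2)\ge1/3$, and $\Pr(E_1\setminus E_2)\ge1/6$.

Couple the simulation and the true interaction using the same randomness. Outside $E_2$, they agree until the first solved episode. The simulation therefore finds a satisfying assignment with probability at least $1/6$. Seven independent runs raise this above $2/3$. On an unsatisfiable formula, no run outputs an assignment, and we stop each run at its time limit.

This decides 3-SAT with one-sided error in time $\tau(H)\,\mathrm{poly}(n)$. If $\tau$ is polynomial, then $\mathrm{NP}=\mathrm{RP}$.

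For the claim under rETH, note that $\sqrt H\le4n$, and take $c=\min\{c_0,1\}/5$, where $c_0$ is the constant in rETH. Then $\tau(H)=2^{c\sqrt H}$ is at most $2^n/6$ for large $n$. The reduction runs in time $2^{0.8c_0n}\mathrm{poly}(n)$, contradicting rETH. ∎

## C Proof of Proposition 1

Let $d=SAH+1$. Let $\Theta\subset[0,1]^d$ be the compact set of pairs $\theta=(v,g)$ with $\min_ag_h(s,a)=0$. The true pair $\theta^*$ consists of the optimal expected outcome $v^*$ and the effect table, with unused entries set to zero. Put $r_0=\lceil Cd\log(d/\varepsilon)\rceil$ for a large constant $C$, and $\delta=\varepsilon/(4\sqrt{r_0})$.

In round $r$, choose $\theta_r=(v_r,g_r)\in\Theta$ with the largest first coordinate subject to

$$|\langle\theta_r,\psi_j\rangle-y_j|\le\delta\qquad(j<r).$$

Play a batch of episodes using only actions at which $g_r$ vanishes. Let $y_r$ be the average outcome. Let $\psi_r=(1,-\phi_r)$, where $\phi_r$ lists the empirical frequencies of the triples $(h,s,a)$. Stop and return this policy if $y_r\ge v_r-\varepsilon$.

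By Lemma 1(a) and Hoeffding's inequality, batches of polynomial size ensure the following with probability at least $1-\varepsilon$. In each of the first $r_0$ rounds, $|\langle\theta^*,\psi_r\rangle-y_r|\le\delta$, and $y_r$ is within $\delta$ of its mean. On this event $v_r\ge v^*$, so a returned policy is $2\varepsilon$-optimal.

Suppose round $r\le r_0$ does not stop. Since $\langle g_r,\phi_r\rangle=0$,

$$\langle\theta_r-\theta^*,\psi_r\rangle\ge\varepsilon-\delta\ge\varepsilon/2.$$

Let $\Sigma_r=(\delta^2/d)I+\sum_{j<r}\psi_j\psi_j^\top$. The constraints give $\|\theta_r-\theta^*\|_{\Sigma_r}^2\le4r_0\delta^2=\varepsilon^2/4$. By Cauchy–Schwarz, $\|\psi_r\|_{\Sigma_r^{-1}}\ge1$, and so $\det\Sigma_{r+1}\ge2\det\Sigma_r$.

Also $\|\psi_r\|^2\le H+1$. If none of the first $r_0$ rounds stopped, bounding the determinant by the trace would give

$$2^{r_0}\le\{1+16r_0^2(H+1)/\varepsilon^2\}^d.$$

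This is false for large $C$. ∎

## D Proof of Theorem 3

Set

$$x=\sqrt{H\log\kappa},\qquad \ell=4\lfloor x/4\rfloor,\qquad J=\lfloor H/\ell\rfloor,\qquad \rho=\kappa/8\ge4,\qquad c_j=\rho^{-j}/2.$$

Use $J$ blocks of length $\ell$, and give all remaining stages zero charges. Fix a hidden string $z\in\{0,1\}^H$. An action $a_h\ne z_h$ is a *mistake*, and all other actions have zero charge. The balance starts at $1$ and falls by each charge. The outcome is Bernoulli with mean equal to the final balance.

A mistake in block $j$ has nominal charge $c_j/\ell$. These nominal charges define the table $g$. An episode is *on track* as long as every completed block contained at least $\ell/4$ mistakes. Suppose block $j$ starts on track with balance $w$. Then each of its first $\ell/4$ mistakes is charged $4(w-2c_j)/\ell$. All other mistakes receive their nominal charge.

**The environment is valid.** By induction, a block $j$ that starts on track has $w\in[c_{j-1},2c_{j-1}]$. Indeed, $\ell/4$ mistakes bring the balance to exactly $2c_j$, and the remaining ones cost at most $c_j$.

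The ratio of an enlarged charge to its nominal charge thus lies in $[4(\rho-2),8\rho]\subset[1,\kappa]$. If the episode leaves the track in block $j$, its balance is at least $2c_j$, and later charges total at most $\sum_{i>j}c_i<c_j$. So balances stay in $[0,1]$. By Lemma 1(b), A2 holds and the optimal value is $1$.

**The learner rarely sees a reward.** Draw $z$ uniformly. Consider the actions that the learner would take if every outcome were zero. They are independent of $z$. By Hoeffding's inequality, each such episode leaves the track with probability at most $Je^{-\ell/8}$. Otherwise its final balance is at most $2c_J=\rho^{-J}$.

The true interaction uses these same actions until the first nonzero outcome. Therefore

$$\Pr(\text{some }Y_t=1)\le T\big(Je^{-\ell/8}+\rho^{-J}\big).$$

For large $H$, we have $x/2\le\ell\le x\le H$ and $H/(2x)\le J\le2x$. Also $\log\rho\ge\frac25\log\kappa$. The probability above is consequently at most

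$$e^{x/20}\big(2xe^{-x/16}+e^{-x/5}\big)\le\tfrac12.$$

Averaged over $z$, the expected total outcome is at most $T/2$. Some $z$ therefore gives $\mathcal R_T\ge T/2$. ∎
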